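\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dK}{d_K}
\newcommand{\pref}[2]{#1\mathbin{\upharpoonright}#2}
\title{A short proof of the complete bipartite embedding theorem for information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hou's theorem that every finite complete bipartite graph scale-embeds into prefix information distance, with constant error for finite strings and logarithmic error for prefixes of fixed infinite sequences. The vertices are the rows and columns of a random table of arithmetic progressions modulo a power of two. One counting estimate and the triangle inequality give both parts of the theorem. The proof needs no finite fields, no reconstruction programs and no theory of random sequences. We also recall the consequence for Hilbert-space representations, and derive Hou's interval bound, which excludes embeddings of integer lattices, directly from the coding theorem.
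\end{abstract}

\section{Introduction}
The information distance of Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bennett} compares two strings by the lengths of the shortest programs that produce each from the other. Hutter~\cite{hutter} studied which metric spaces it reproduces at every scale $s$ with error $O(\log s)$. He embedded $K_{3,3}$ and asked, in his Open Problem 37, about all finite complete bipartite graphs.

Hou~\cite[Theorem 1]{hou} answered this question, with constant error for finite strings and logarithmic error for prefixes of infinite sequences. That proof, the only earlier one we know, starts from a list of $2\times2$ matrices over a large finite field. Each vertex receives their products with a fixed vector. A recovery lemma, which uses a change of bases for each edge, leads to two prefix-free procedures that rebuild the list from the data at two vertices. Lower bounds on distances follow when the list is incompressible. The sequence version also uses a Martin-L\"of random source, the Levin--Schnorr theorem, and inequalities relating conditional and unconditional complexity.

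We prove the same theorem as follows. Take a random table whose rows and columns are arithmetic progressions modulo $2^t$, each written in $2t$ bits. A row and a column share an entry, so either is obtained from the other by supplying a common difference, which takes $t$ bits. Two rows, or two columns, are nearly independent, so by counting they are probably at distance at least $2t-O(1)$. The triangle inequality now forces all distances to be $t+O(1)$ or $2t+O(1)$, as required.

Thus nothing has to be rebuilt by a program, and no joint complexity is estimated. Carries move only towards higher digits, so the strings for different $t$ are already prefixes of one another. The sequence version then follows by adding up failure probabilities. Field extensions, rounding of the scale and vertex labels are not needed either.

The table is Hou's matrix configuration, taken over $\Z/2^t\Z$ with a single matrix and the vectors $(1,i)$. What we add is this choice of ring and the shorter analysis. Handing out rows and columns of a random bivariate polynomial is an old device in secret sharing and key distribution~\cite{bgw,blundo}, and replacing fields by integer arithmetic is familiar from hashing~\cite{dietz}. Hutter already obtained embeddings by random choice and a union bound~\cite[Section 4]{hutter}.

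Section~\ref{sec:main} gives the statements, and Section~\ref{sec:bipartite} contains the whole proof of the embedding theorem. The next two sections treat the other results of~\cite{hou} and are not used in that proof. Section~\ref{sec:powers} repeats the known deduction about powers of the distance. Section~\ref{sec:lattices} shortens the argument for integer lattices. Numbered references to~\cite{hutter} follow its first arXiv version.

\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and scale-embeddings}
A conditional prefix machine is a partial computable function $M(\pi,y)$ of a program $\pi$ and a condition $y$, whose domain in $\pi$ is prefix-free for each $y$. Let $K(x\mid y)$ be the least length of a program for $x$ given $y$ on a fixed optimal machine. Optimality means that each conditional prefix machine $M$ has a constant $c_M$ with
\begin{equation}\label{eq:optimal}
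 K(M(\pi,y)\mid y)\le|\pi|+c_M
\end{equation}
whenever $M(\pi,y)$ is defined. As in~\cite{hou,hutter}, put $\dK(x,x)=0$ and
\[
 \dK(x,y)=\max\{K(x\mid y),K(y\mid x)\}+c_{\rm ref}\qquad(x\ne y),
\]
where $c_{\rm ref}\ge0$ is large enough for $\dK$ to be a metric. Such a constant exists because programs can be concatenated~\cite[Theorem 5]{hutter}.

A \emph{string scale-embedding} of a metric space $(S,d)$ consists of maps $\phi_s:S\to\bits^*$, for integers $s\ge1$, with
\[
 \dK(\phi_s(a),\phi_s(b))=s\,d(a,b)+O(\log(s+2))
\]
uniformly in $a,b$. In a \emph{sequence scale-embedding}, the strings $\phi_s(a)$ are moreover prefixes of one infinite sequence $\xi_a$, with lengths nondecreasing and polynomially bounded in $s$. The first $\ell$ bits of $\xi$ are denoted by $\pref{\xi}{\ell}$.

\subsection{Complete bipartite graph embeddings}
The graph $G=K_{m,n}$ has left vertices $L_1,\ldots,L_m$ and right vertices $R_1,\ldots,R_n$. Two distinct vertices have distance $d_G=1$ if they are on opposite sides, and $d_G=2$ otherwise.

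\begin{theorem}\label{thm:main}
Let $m,n\ge1$. There are an integer $B\ge1$ and a constant $C\ge0$ such that the following hold with $L(s)=B+2s$.
\begin{enumerate}
\item Each integer $s\ge1$ admits an injection $\phi_s:V(G)\to\bits^{L(s)}$ with
\[
 |\dK(\phi_s(a),\phi_s(b))-s\,d_G(a,b)|\le C\qquad(a,b\in V(G)).
\]
\item There are infinite binary sequences $(\xi_a)_{a\in V(G)}$ such that, for each integer $s\ge1$, the map $\psi_s(a)=\pref{\xi_a}{L(s)}$ is injective and
\[
 |\dK(\psi_s(a),\psi_s(b))-s\,d_G(a,b)|\le2\log_2(s+2)+C\qquad(a,b\in V(G)).
\]
\end{enumerate}
\end{theorem}

In~\cite[Theorem 1]{hou} the length is $B+2r\lceil s/r\rceil$ for some integer $r\ge1$. Theorem~\ref{thm:main} is that statement with $r=1$ for every graph. The monotonicity and the bounds on $L(s)$ asserted there are then immediate.

\subsection{Positive powers and integer lattices}
The remaining two statements are also Hou's~\cite[Corollaries 2--4 and 12, Theorem 10]{hou}.

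\begin{corollary}\label{cor:powers}
For each $\alpha>0$ there is an integer $N$ with the following property. If $\psi_s$ is given by Theorem~\ref{thm:main}(2) for $K_{N,N}$, then for all large $s$ the distances $\dK^\alpha$ on its image cannot be realized in a real Hilbert space. In particular, neither can the distances $\dK^\alpha$ on $\bits^*$.
\end{corollary}

\begin{theorem}\label{thm:lattice}
For real $s>0$ and $E\ge0$, no map $f:\{0,1,2,\ldots\}\to\bits^*$ satisfies
\begin{equation}\label{eq:ray}
 \bigl|\dK(f(i),f(j))-s|i-j|\bigr|\le E\qquad\text{for all }i,j.
\end{equation}
Hence, for $m\ge1$, the spaces $\Z^m$ and $\R^m$ with the $\ell_1$ distance have no string or sequence scale-embedding into $\dK$.
\end{theorem}

\section{Complete bipartite graph embeddings}\label{sec:bipartite}
We define random strings for the vertices, bound the probability of a large error, and read off both parts of Theorem~\ref{thm:main}. Since $K_{m,n}$ is a metric subspace of $K_{N,N}$ for $N=\max\{m,n,2\}$, we may assume that $G=K_{N,N}$ with $N\ge2$.

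\subsection{The arithmetic progression construction}
Generate four independent infinite sequences of fair bits. Given $t\ge1$, read the first $t$ bits of each as a binary numeral, least significant digit first. This gives a uniformly distributed quadruple $(p,q,u,v)$ of residues modulo $2^t$. Consider the table whose entry in row $i$ and column $j$ is
\begin{equation}\label{eq:table}
 (p+iq)+j(u+iv)=(p+ju)+i(q+jv)\in\Z/2^t\Z.
\end{equation}
Give $L_i$ the initial term and common difference of row $i$, and give $R_j$ those of column $j$:
\[
 L_i\mapsto(p+iq,\ u+iv),\qquad R_j\mapsto(p+ju,\ q+jv).
\]
Let $x_a\in\bits^{2t}$ interleave the digits of the two residues given to $a$, again least significant first. Reduction from modulus $2^{t+1}$ to modulus $2^t$ respects sums, so increasing $t$ only extends $x_a$. Hence there are random infinite sequences $\xi_a$ with $x_a=\pref{\xi_a}{2t}$ for every $t$.

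\subsection{Distance estimates}
\begin{lemma}\label{lem:edge}
There is a constant $c\ge0$ such that $\dK(x_a,x_b)\le t+c$ for every $t\ge1$, every quadruple and every edge $ab$.
\end{lemma}
\begin{proof}
Let $(X,X')$ and $(Y,Y')$ be the pairs given to $L_i$ and $R_j$. By~\eqref{eq:table},
\[
 X+jX'=Y+iY'.
\]
Consider the machine that takes the $2t$-bit code of $(Y,Y')$ as its condition, accepts only programs of exactly $t$ bits, reads the program as $X'$, and outputs the code of $(Y+iY'-jX',X')$. It is a prefix machine, since the condition determines the program length. So~\eqref{eq:optimal} gives $K(x_{L_i}\mid x_{R_j})\le t+O(1)$. The other direction is symmetric, and there are finitely many edges.
\end{proof}

\begin{lemma}\label{lem:tail}
Put $e_t=\max_{a,b}|\dK(x_a,x_b)-t\,d_G(a,b)|$ and $C_0=2c+\log_2(2N^4)$. For every $t\ge1$ and every real $k\ge0$,
\[
 \Pr[e_t>k+C_0]\le2^{-k}.
\]
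\end{lemma}
\begin{proof}
Let $\Delta=k+\log_2(2N^4)$, and call two $2t$-bit strings \emph{close} if their distance is less than $2t-\Delta$. An open ball of radius $\rho>0$ contains at most $2^{\rho+1}$ strings: apart from the centre, each is produced from the centre by one of the $2^{\lceil\rho\rceil}-1$ programs shorter than $\rho$. For $\rho\le0$ the ball is empty. So there are at most $2^{4t-\Delta+1}$ ordered close pairs.

For $i\ne i'$, any given value of $(x_{L_i},x_{L_{i'}})$ arises from at most $N^2$ of the $2^{4t}$ quadruples. Indeed, subtraction determines $(i-i')q$ and $(i-i')v$ modulo $2^t$. This leaves at most $\gcd(|i-i'|,2^t)\le N$ choices for each of $q$ and $v$, and these determine $p$ and $u$. Therefore $x_{L_i}$ and $x_{L_{i'}}$ are close with probability at most $2N^22^{-\Delta}=2^{-k}/N^2$. Exchanging $q$ and $u$ gives the same bound for two right vertices. There are $N(N-1)$ unordered same-side pairs, so with probability at least $1-2^{-k}$ none of them is close.

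In that event, take distinct vertices $a,a'$ on one side and $b$ on the other. Then
\[
 2t-\Delta\le\dK(x_a,x_{a'})\le\dK(x_a,x_b)+\dK(x_b,x_{a'}),
\]
and both terms on the right are at most $t+c$ by Lemma~\ref{lem:edge}. Hence both are at least $t-\Delta-c$, and $\dK(x_a,x_{a'})\le2t+2c$. As $N\ge2$, every pair of distinct vertices lies in such a triple. Thus $e_t\le\Delta+2c=k+C_0$.
\end{proof}

\subsection{The finite strings and the fixed infinite sequences}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $h\ge C_0+3$ and put $B=2h$. At scale $s$ we use $t=s+h$, so the strings $x_a$ have length $L(s)$.

For (1), take $k=1$. By Lemma~\ref{lem:tail}, for each $s$ some outcome of the random bits has $e_t\le k+C_0$. Let $\phi_s(a)=x_a$ for that outcome.

For (2), take $k=2\log_2(s+2)$. The failure probabilities add up to at most
\[
 \sum_{s\ge1}(s+2)^{-2}<1,
\]
so a single outcome has $e_t\le k+C_0$ for all $s$. Use its sequences $\xi_a$.

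In both cases $k<s+3$, so $e_t<t$. Distinct vertices therefore receive strings at positive distance, which proves injectivity. Finally, replacing $t\,d_G$ by $s\,d_G$ adds at most $2h$ to the error, so $C=C_0+2h+1$ serves for both parts.
\end{proof}

\section{Non-Euclidean powers of information distance}\label{sec:powers}
This deduction is the one in~\cite[Section 4]{hou}. It applies Hutter's obstruction~\cite[Theorem 36]{hutter}, which rests on the classical condition of Schoenberg~\cite{schoenberg}.

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Choose $N$ with $(N-1)4^\alpha>N$. Let $\lambda_a=1$ on the left side of $K_{N,N}$ and $\lambda_a=-1$ on the right, and put
\[
 Q_s=\sum_{a,b}\lambda_a\lambda_b\,\dK(\psi_s(a),\psi_s(b))^{2\alpha}.
\]
By Theorem~\ref{thm:main}(2), $Q_s/s^{2\alpha}$ tends to $2N(N-1)4^\alpha-2N^2$, so $Q_s>0$ for all large $s$. But the weights sum to zero, so Hilbert-space vectors $z_a$ realizing the distances $\dK^\alpha$ would give
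\[
 Q_s=\sum_{a,b}\lambda_a\lambda_b\|z_a-z_b\|^2=-2\Bigl\|\sum_a\lambda_az_a\Bigr\|^2\le0.\qedhere
\]
\end{proof}

\section{Non-embeddability of integer lattices}\label{sec:lattices}
We keep Hou's strategy of counting the strings in
\[
 I_\delta(x,y)=\{w:\dK(x,w)+\dK(w,y)\le\dK(x,y)+\delta\}.
\]
The next lemma is~\cite[Lemma 9]{hou}, where it is derived from the exact chain rule for prefix complexity. We use instead the conditional coding theorem~\cite[Chapter 4]{shen}, on which that rule is based. It says that if $P(y\mid x)\ge0$ is lower semicomputable in the pair $(x,y)$, and $\sum_yP(y\mid x)\le1$ for every $x$, then $P(y\mid x)\le2^{-K(y\mid x)+O(1)}$ uniformly in $x,y$.

\begin{lemma}\label{lem:interval}
There is a constant $C_1$ with $|I_\delta(x,y)|\le2^{\delta+C_1}$ for all strings $x,y$ and all $\delta\ge0$.
\end{lemma}
\begin{proof}
The function $P(y\mid x)=\sum_w2^{-K(w\mid x)-K(y\mid w)}$ is lower semicomputable, and Kraft's inequality, applied twice, gives $\sum_yP(y\mid x)\le1$. Hence $P(y\mid x)\le2^{-K(y\mid x)+O(1)}$.

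By symmetry assume $K(y\mid x)\ge K(x\mid y)$, so that $\dK(x,y)\le K(y\mid x)+c_{\rm ref}$. Any two strings $w,w'$, equal or not, satisfy $K(w\mid w')\le\dK(w,w')+O(1)$. Each $w\in I_\delta(x,y)$ therefore contributes at least $2^{-K(y\mid x)-\delta-O(1)}$ to $P(y\mid x)$. There can be at most $2^{\delta+O(1)}$ such terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Suppose that~\eqref{eq:ray} holds, and take an integer $g>E/s$. For every $\ell$, the strings $f(0),f(g),\ldots,f(\ell g)$ are distinct and lie in $I_{3E}(f(0),f(\ell g))$. For large $\ell$ this contradicts Lemma~\ref{lem:interval}. A scale-embedding of $\Z^m$ or $\R^m$, taken at one scale and restricted to the points $(i,0,\ldots,0)$, would be such a map $f$.
\end{proof}

\section{Concluding remarks}
The proof of Theorem~\ref{thm:main} uses three properties of $\dK$: the optimality bound~\eqref{eq:optimal}, the count of short programs, and the triangle inequality. The logarithm in part (2) enters only to make a series converge. Its coefficient $2$ can be replaced by any $A>1$, with $B$ and $C$ depending on $A$. To see this, take $k=A\log_2(s+2)+D$ with $D\ge0$ so large that $\sum_s2^{-k}<1$. Then choose $h$ so that $k+C_0<s+h$ for all $s$.

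If $\max\{m,n\}\ge2$ and the lengths are $B+2s$, no coefficient $A<1$ is possible. This follows from Martin-L\"of's idea of storing initial bits in the length~\cite{martinlof}. Let $a\ne a'$ be on the same side, and let $\zeta$ be the bitwise sum of $\xi_a$ and $\xi_{a'}$ modulo $2$. For $\ell\ge1$, let $s$ have binary expansion $1\zeta_1\cdots\zeta_\ell$. Each of $\psi_s(a),\psi_s(a')$ reveals $s$ through its length, and so determines the first $\ell$ bits of the other. Supplying the remaining $L(s)-\ell$ bits as the program shows that their distance is at most $2s-\log_2s+O(1)$ for infinitely many $s$.

\end{document}
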